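# On how far the VS-loss can go when spurious features dominate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VS-loss protects a minority group by assigning it a larger margin. Its non-asymptotic guarantees for Gaussian mixtures with spurious correlations assume that the core feature is at least as strong as the spurious one, and that the dimension $d$ exceeds the square of the sample size $n$. We show that either assumption can be dropped, but not both. We determine the best worst-group error over all tunings, with exact constants. When the spurious feature dominates, no decreasing loss that fits the majority by gradient descent does better. With $n_-$ minority examples and $d\ll n^2/n_-$, this error can tend to one while that of a least-squares interpolator tends to zero. We also disprove the conjecture that $d\gtrsim n\log n$ makes every example a support vector of the cost-sensitive SVM.

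## I. Introduction

An overparameterized model can fit all of its training examples, so reweighting them has little effect on where training ends. This is harmful when a feature agrees with the label on most examples and contradicts it on a minority [1]. The vector-scaling (VS) loss of Kini et al. [2] rescales the logits instead, which gives each group its own margin. Since the ratio of the margins is unrestricted, one might expect a suitable tuning to offset any imbalance.

Behnia, Wang and Thrampoulidis [3] proved a result of this kind for a Gaussian mixture, under two restrictions. The spurious feature must be no stronger than the core feature, and the dimension must be large, in particular $d\gtrsim n^2\log n$. They regard the quadratic requirement as technical, and conjecture that $d\gtrsim n\log n$ suffices for their interpolation result. The sharper bounds of Lai and Muthukumar [4] keep both restrictions. *Can better tuning remove these restrictions, or do they mark a limit of the loss itself?*

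**Contributions.** We show that the quadratic scale is a real barrier.

- We compute both group errors of the VS-loss from one scalar equation and give an optimal tuning. The dimension only needs to be large compared with $n_-$, and may be far below $n$.
- When the spurious feature dominates, we prove a matching lower bound for *every* nonnegative combination of the signed training examples that fits the majority. The bound needs no margin assumption and allows weights chosen by an oracle.
- If the spurious feature dominates by any fixed factor and $n_-d\le n^{2-\Omega(1)}$, the optimal error has three phases. In one of them it tends to one. For $d\ge n^{1+\Omega(1)}$, least-squares interpolation has vanishing error in all three.
- We disprove the conjecture of [3]. For a bounded minority, their condition $d\gtrsim n^2\log n$ is necessary for support vector proliferation.

**Related work.** Group-dependent margins are analyzed in [2]–[5]. The closest lower bound is due to Wald et al. [6] and concerns classifiers with a prescribed margin; Sec. IV gives a comparison. Chaudhuri et al. [7] explain the benefit of subsampling for the ordinary SVM by extreme value theory. Puli et al. [8] attribute shortcut learning to the max-margin bias and propose losses that equalize margins. Our separation supports their view, even against optimally adjusted margins. It contrasts with the equivalence of the SVM and least squares for equal margins when $d\gtrsim n\log n$ [9]. For class imbalance, Lyu et al. [10] show that SVM training logits follow a rectified Gaussian law in the proportional regime. Our key lemma is related, but holds uniformly over classifiers and far into the tail. Its proof borrows the leave-one-out scores of Jaakkola and Haussler [11], the union bound of sample compression [12], and a polytope decomposition familiar from compressed sensing [13].

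## II. Setup and background

An example has features $\mathbf x\in\mathbb R^d$, a label $y\in\{\pm1\}$ and an attribute $a\in\{\pm1\}$. Its group is $b=ya$. The training set consists of a majority $\mathcal T_+$ of size $n_+$ and a minority $\mathcal T_-$ of size $n_-\ge1$. We write $n=n_++n_-$, $\tau=n_+/n_-$ and $\mathbf z_i=y_i\mathbf x_i$.

The VS-loss of a linear classifier $\mathbf w$ is
$$\sum_i\omega_{b_i}\log\big(1+e^{-\Delta_{b_i}\langle \mathbf z_i,\mathbf w\rangle+\iota_{b_i}}\big),\qquad \omega_\pm,\Delta_\pm>0 .$$
Put $M=\sqrt{d/n_-}$. For $\gamma\in\mathbb R$, define the cost-sensitive SVM
$$\mathbf w_\gamma=\arg\min\|\mathbf w\|\quad\text{s.t.}\quad \langle \mathbf z_i,\mathbf w\rangle\ge\gamma\ \ (i\in\mathcal T_+),\qquad \langle \mathbf z_i,\mathbf w\rangle\ge M\ \ (i\in\mathcal T_-).\tag{1}$$
On separable data, gradient descent (GD) with a small step on the VS-loss converges in direction to $\mathbf w_\gamma$ with $\gamma=M\Delta_-/\Delta_+$ [2], [3]. Tunings of the VS-loss therefore correspond to $\gamma>0$.

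We call $\mathbf w\ne0$ **conic** if $\mathbf w=\sum_i\alpha_i\mathbf z_i$ with all $\alpha_i\ge0$. If an objective is nonincreasing in each margin $\langle \mathbf z_i,\mathbf w\rangle$, then the nonzero iterates of GD or stochastic GD started at zero are conic, and so are their limit directions. This covers the VS-loss, weighted cross-entropy, polynomially tailed losses and group DRO, with arbitrary per-example and time-varying hyperparameters.

### A. A Gaussian mixture model

We use the model of [3], conditioned on the group memberships. With $\boldsymbol\nu_\pm=[\boldsymbol\mu_c;\pm\boldsymbol\mu_s]$,
$$\mathbf z_i=\boldsymbol\nu_{b_i}+\mathbf q_i,\qquad \mathbf q_i\sim\mathcal N(0,I_d)\ \text{independently}.\tag{2}$$
Let $Q$ be the standard Gaussian tail and $m_\pm(\mathbf w)=\langle \mathbf w,\boldsymbol\nu_\pm\rangle/\|\mathbf w\|$. The test error on group $b$ is $Q(m_b)$, so the worst-group error is
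$$\mathcal R_{\rm wst}(\mathbf w)=Q(\min\{m_+,m_-\}).$$
Write $R_\pm=\|\boldsymbol\mu_c\|^2\pm\|\boldsymbol\mu_s\|^2$. Three quantities govern the results.

**(i) Spurious dominance.** $\rho=-R_-/R_+$. It is positive exactly when the spurious feature is the stronger one. Both [3] and [4] assume $\rho\le0$.

**(ii) Minority signal.** $s=2\|\boldsymbol\mu_c\|^2\sqrt{n_-/d}=(1-\rho)R_+/M$.

**(iii) Majority load.** $\Lambda=n_+/\sqrt{n_-d}=\tau/M$. It exceeds one exactly when $d<n_+^2/n_-$.

## III. Results

### A. The best worst-group error of the VS-loss

Throughout, $\delta\in(0,1/2)$, $L=\log(n/\delta)$, and $C_0$ is a sufficiently large absolute constant.

**Assumption 1 (Data model).** The data follow (2).

**Assumption 2 (Problem regime).** There are $B\ge2$ and $\zeta>0$ with $\varepsilon:=B^{C_0}\zeta\le1$ such that

- (a) $L\le B$;
- (b) $1/B\le s\le B$ and $\rho\le1-1/B$;
- (c) $n_-\le\zeta^8\min\{d,n_+\}$.

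Typically $B$ is logarithmic in $n$. Then $\varepsilon\to0$ as soon as $d/n_-$ and $\tau$ exceed a sufficiently large power of $\log n$.

For $G\sim\mathcal N(0,1)$, let $\psi(x)=\mathbb E(G-x)_+$. This function decreases from $\infty$ to $0$. Let $t_\gamma$ be the unique solution of
$$\Lambda\,\psi(t-\gamma)=p(t),\qquad p(t):=\rho+(1-\rho)\,t/s,\tag{3}$$
and set
$$s_*=s-\rho\,(t_0-s)_+,\qquad \gamma_*=s-\psi^{-1}(1/\Lambda).\tag{4}$$
Since $p(s)=1$, we have $t_{\gamma_*}=s$. Also, $t_0>s$ if and only if $\Lambda\psi(s)>1$.

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold, and let $\rho\ge1/B$. With probability at least $1-\delta$, every conic $\mathbf w$ satisfies $\mathcal R_{\rm wst}(\mathbf w)\ge Q(s+\varepsilon)$. On the same event, every conic $\mathbf w$ with $\langle \mathbf z_i,\mathbf w\rangle\ge0$ for all $i\in\mathcal T_+$ satisfies*
$$\mathcal R_{\rm wst}(\mathbf w)\ge Q(s_*+\varepsilon).$$

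**Theorem 2 (VS-loss).** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, for every $\gamma\in\mathbb R$ with $t_\gamma\le2B$, program (1) is feasible and*
$$|m_+(\mathbf w_\gamma)-t_\gamma|\le\varepsilon,\qquad |m_-(\mathbf w_\gamma)-s+\rho(t_\gamma-s)|\le\varepsilon .$$
*In particular, the tuning $\Delta_-/\Delta_+=\max\{\gamma_*,\zeta\}/M$ has worst-group error at most $Q(\min\{s,s_*\}-2\varepsilon)$.*

For a dominant spurious feature, the optimal error is therefore $Q(s_*+O(\varepsilon))$, and no other decreasing loss that fits the majority improves on it. The value $Q(s_*)$ equals $Q(s)$ as long as
$$n_+\le \sqrt{n_-d}\,/\,\psi(s).$$
Beyond this point it increases strictly with $n_+$ and tends to one.

For $\rho\le0$, Theorem 2 gives error at most $Q(s-2\varepsilon)$ without the dimension conditions of [3]. For $d\ge n^2/n_-$, it gives the same bound without their sign condition. Corollary 1 below shows that the two cannot be dropped together.

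### B. Proof sketch

Let $\mathbf w=\sum_i\alpha_i\mathbf z_i$ be a conic unit vector, and define the group masses $A_\pm=M\sum_{i\in\mathcal T_\pm}\alpha_i$. The norm constraint gives $A_-\le1$, up to a small error. Projecting on the two means gives
$$A_+\approx\rho A_-+(1-\rho)m_+/s,\qquad m_-+\rho m_+\approx(1+\rho)sA_-.\tag{5}$$
For $\rho>0$, any increase of $m_+$ beyond $s$ thus comes at the expense of the minority.

Fitting the majority forces such an increase. A majority training margin is $m_++\xi_i+d\alpha_i$, where
$$\xi_i=\langle \mathbf q_i,\mathbf w\rangle-d\alpha_i$$
is the noise score with the example's own contribution removed. Correct classification and $\alpha_i\ge0$ give $d\alpha_i\ge(-\xi_i-m_+)_+$. The key lemma says that no choice of coefficients prevents the $\xi_i$ from behaving like a Gaussian sample.

**Lemma 1 (Uniform leave-one-out law).** *Let Assumptions 1 and 2 hold, and let $K$ be a fixed power of $B$. There is $\varepsilon'\le B^{O(1)}\zeta$ such that the following holds with probability at least $1-\delta/2$. For every conic $\mathbf w$ with $A_++A_-\le K$ and $|\|\mathbf w\|-1|\le K\zeta$, and every $x\in\mathbb R$,*
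$$(1-\zeta)\Lambda\psi(x+\varepsilon')-\varepsilon'\ \le\ \frac Md\sum_{i\in\mathcal T_+}(-\xi_i-x)_+\ \le\ (1+\zeta)\Lambda\psi(x-\varepsilon')+\varepsilon' .$$

Up to small errors, we obtain $\Lambda\psi(m_+)\le A_+\le p(m_+)$. Hence $m_+\ge t_0$, and (5) gives Theorem 1. For the SVM, complementary slackness turns the corresponding inequalities into equalities, which gives Theorem 2. Full proofs are in the Appendix.

### C. The role of the hyperparameters

**The optimal majority margin can be negative.** As $\Lambda\to0$, the optimal ratio is $\gamma_*/M=(1+o(1))/\tau+s/M$. This is the inverse-frequency rule of [3] plus a correction for the signal. As $\Lambda$ grows, $\gamma_*$ decreases, and it crosses zero when $\Lambda\psi(s)=1$. Past that point, (1) with the negative margin $\gamma_*$ still attains $Q(s)$, by Theorem 2. No positive $\Delta_\pm$ produces this margin.

**Subsampling can do what tuning cannot.** Keeping only $\lfloor\sqrt{n_-d}\rfloor$ majority examples makes $\Lambda\le1$, and so restores $s_*=s$. The remaining sample can still be highly imbalanced.

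### D. Separation from least squares

The obstruction comes from the signs of the coefficients. An interpolator that may use negative coefficients avoids it.

**Theorem 3 (Least squares).** *Let Assumptions 1 and 2 hold, with $\rho\ge0$ and $n\le\zeta^2d$. Let $\mathbf w_{\rm LS}$ be the minimum-norm vector with $\langle \mathbf z_i,\mathbf w\rangle=s+1/\Lambda$ on $\mathcal T_+$ and $\langle \mathbf z_i,\mathbf w\rangle=M$ on $\mathcal T_-$. With probability at least $1-\delta$, $|m_\pm(\mathbf w_{\rm LS})-s|\le\varepsilon$.*

**Corollary 1 (Three phases).** *Fix $\rho\in(0,1)$ and $\lambda>0$. Let $d\asymp n^{\kappa_1}$ and $n_-\asymp n^{\kappa_2}$, where $0\le\kappa_2<\min\{1,\kappa_1\}$ and $h:=2-\kappa_1-\kappa_2>0$. Let $s=\lambda\sqrt{h\log n}$. With probability tending to one, the best worst-group error over all VS-loss tunings, and also over all conic classifiers that fit the majority, is*
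$$\begin{cases}n^{-h\lambda^2/2+o(1)}, & \lambda\ge1,\\ n^{-h((1+\rho)\lambda-\rho)^2/2+o(1)}, & \frac{\rho}{1+\rho}<\lambda<1,\\ 1-o(1), & \lambda<\frac{\rho}{1+\rho}.\end{cases}$$
*If $\kappa_1>1$, then $\mathbf w_{\rm LS}$ has zero training error and worst-group error $n^{-h\lambda^2/2+o(1)}$ for every $\lambda>0$.*

*Proof.* Take $\delta=1/n$, $B=\Theta(\log n)$ and $\zeta$ a small negative power of $n$. At $x=c\sqrt{h\log n}$ with $c>0$ fixed, $p(x)=\Theta(1)$ and $\Lambda\psi(x)=n^{h(1-c^2)/2+o(1)}$. Thus $t_0=(1+o(1))\sqrt{h\log n}$. Now apply Theorems 1–3. ∎

In this regime, least squares is consistent once $s\to\infty$, whereas the VS-loss needs $s^2\gtrsim\log n$.

### E. Proliferation of support vectors

Under the hypotheses of [3], all constraints of (1) are active. The conjecture there is that $d\ge Cn\log n$ can replace $d\ge Cn^2\log n$ in this statement. The tunings of [3] satisfy $\Delta_-/\Delta_+\le4/\tau$.

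**Theorem 4 (Quadratic dimension is necessary).** *Let Assumption 1 hold, with $R_-\ge0$, $R_+\ge C_0L$, $d\ge C_0R_+n$, $\tau\ge C_0L^2$ and $\Delta_-/\Delta_+\le4/\tau$. If*
$$d<2^{-12}\,\frac{n_+^2}{n_-}\log\tau,$$
*then with probability at least $1-\delta$ the constraints of (1) are not all active at its solution.*

Take $n_-=O(1)$, and let $\|\boldsymbol\mu_c\|^2=\|\boldsymbol\mu_s\|^2$ be a large multiple of $\log n$. For $Cn\log n\le d\le cn^2\log n$, all other hypotheses of [3] hold, but proliferation fails.

## IV. Further comparisons to related works

**Refs. [3] and [4].** The bound of [3] is $Q(cR_+/\sqrt d)$. For inverse-frequency margins, [4] sharpens it to $\exp(-\Theta(R_+^2n_-/d))$. Both require $R_-\ge0$, $d\gtrsim R_+n$ and $d\gtrsim n^2\log n$. Then $\Lambda$ is small and the SVM coincides with least squares, so the transition cannot appear. Theorem 2 needs none of these conditions and has exact constants. In return, it needs large imbalance and $s$ at most a small power of $\min\{d,n_+\}/n_-$.

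**Ref. [6].** Wald et al. show that any learned linear classifier with margin $\gamma_0\sqrt d\,\|\mathbf w\|$ can be forced to have error at least $1/2$. In our notation, they require $R_+\lesssim d/n$ and
$$\|\boldsymbol\mu_s\|^2/\|\boldsymbol\mu_c\|^2\ge C\big(1+\sqrt{n_-}/(n_+\gamma_0)\big).$$
On a given problem, this leaves open that the VS-loss succeeds by making its majority margin small enough. Theorem 1 closes that possibility: it holds at margin zero, for every fixed ratio above one, and it is tight. Unlike their result, it is restricted to conic classifiers. Theorem 3 shows that it cannot extend to all interpolators.

**Ref. [2].** The sharp asymptotics there keep the group proportions and $d/n$ fixed. The load $\Lambda$ is then bounded, which excludes the regime of Corollary 1.

## V. Numerical results

The table evaluates (3) and (4) for $s=1$ and $\|\boldsymbol\mu_s\|=3\|\boldsymbol\mu_c\|$, that is, $\rho=0.8$. The entries are limiting errors as $\varepsilon\to0$, not simulations.

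| Majority load $\Lambda$ | $\le12$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Best VS-loss tuning, $Q(s_*)$ | 0.16 | 0.38 | 0.62 | 0.79 |
| Least squares ($d\gg n$), $Q(s)$ | 0.16 | 0.16 | 0.16 | 0.16 |

## VI. Conclusion

When the spurious feature dominates, the VS-loss is optimal among conic classifiers that fit the majority. Once the majority exceeds $\sqrt{n_-d}/\psi(s)$ examples, this whole class falls behind methods that allow negative coefficients or negative margins. The results concern linear models with isotropic Gaussian noise. Correlated features and nonlinear models remain open.

## References

[1] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang, "An investigation of why overparameterization exacerbates spurious correlations," arXiv:2005.04345.

[2] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis, "Label-imbalanced and group-sensitive classification under overparameterization," arXiv:2103.01550.

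[3] T. Behnia, K. Wang, C. Thrampoulidis, "On how to avoid exacerbating spurious correlations when models are overparameterized," arXiv:2206.12739.

[4] K.-W. Lai, V. Muthukumar, "Sharp analysis of out-of-distribution error for 'importance-weighted' estimators in the overparameterized regime," arXiv:2405.06546.

[5] Y. Lu, W. Ji, Z. Izzo, L. Ying, "Importance tempering: Group robustness for overparameterized models," arXiv:2209.08745.

[6] Y. Wald, G. Yona, U. Shalit, Y. Carmon, "Malign overfitting: Interpolation can provably preclude invariance," arXiv:2211.15724.

[7] K. Chaudhuri, K. Ahuja, M. Arjovsky, D. Lopez-Paz, "Why does throwing away data improve worst-group error?" arXiv:2205.11672.

[8] A. Puli, L. Zhang, Y. Wald, R. Ranganath, "Don't blame dataset shift! Shortcut learning due to gradients and cross entropy," NeurIPS, 2023.

[9] D. Hsu, V. Muthukumar, J. Xu, "On the proliferation of support vectors in high dimensions," arXiv:2009.10670.

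[10] J. Lyu, K. Zhou, Y. Zhong, "A statistical theory of overfitting for imbalanced classification," arXiv:2502.11323.

[11] T. Jaakkola, D. Haussler, "Probabilistic kernel regression models," AISTATS, 1999.

[12] N. Littlestone, M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[13] T. T. Cai, A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," IEEE Trans. Inf. Theory, 2014.

[14] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

## Appendix

The letter $C$ denotes absolute constants independent of $C_0$. We write $\tilde O(X)$ for a quantity of absolute value at most $B^CX$. Taking $C_0$ large makes every $\tilde O(\zeta)$ term smaller than any required power of $1/B$. Assumption 2 gives
$$M\ge\zeta^{-4},\qquad \tau\ge\zeta^{-8},\qquad R_+\le B^2M,\qquad \|\boldsymbol\mu_c\|^2\ge M/(2B).$$
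Let $\bar{\mathbf z}_b$ and $\bar{\mathbf q}_b$ be the group averages, and let $\mathbf e_c=[\boldsymbol\mu_c;0]/\|\boldsymbol\mu_c\|$. Let $H$ be the matrix with rows $\mathbf q_i^T$, and put $E=HH^T-dI$ and $r=\lceil n_-/\zeta^2\rceil$. Then $r/d\le2\zeta^6$ and $Mr/d\le2\zeta^2$.

### A. Preliminary lemmas

**Lemma 2 (Good event).** *With probability at least $1-\delta/4$, for all $i$ and $b$,*
$$|\langle \mathbf q_i,\mathbf v\rangle|\le C\sqrt L\,\|\mathbf v\|\quad\text{for }\mathbf v\in\{\boldsymbol\nu_+,\boldsymbol\nu_-,\mathbf e_c\},\tag{6}$$
$$\big|\langle\bar{\mathbf q}_b,\mathbf q_i\rangle-(d/n_b)\mathbb 1\{b_i=b\}\big|\le C\sqrt{dL/n_b},\tag{7}$$
$$\|E_{JJ}\|\le C\sqrt{drL}\quad\text{for all }|J|\le2r.\tag{8}$$
*Bounds (6) and (7) need only $d\ge L$.*

*Proof.* Bound (6) is a Gaussian tail bound. For (7), use $|\|\mathbf q_i\|^2-d|\le C\sqrt{dL}$. Given $\mathbf q_i$, the remaining terms form a centered Gaussian of variance at most $\|\mathbf q_i\|^2/n_b$.

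For (8), the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. Take $u=C\sqrt{rL}$ and a union bound over at most $(n+1)^{2r}$ sets. ∎

**Lemma 3 (Group masses).** *On the good event,*
$$\frac{\langle\bar{\mathbf z}_-,\mathbf z_i\rangle}M=M\mathbb 1\{i\in\mathcal T_-\}+\tilde O(1),\qquad \frac{\langle\bar{\mathbf z}_+,\mathbf z_i\rangle}M=\frac{\mathbb 1\{i\in\mathcal T_+\}}{\Lambda}+\tilde O(1),\qquad \langle \mathbf e_c,\mathbf z_i\rangle\ge\frac{\|\boldsymbol\mu_c\|}2.\tag{9}$$
*Moreover, $\|\bar{\mathbf z}_-\|/M=1+\tilde O(\zeta)$ and $\|\bar{\mathbf z}_+\|/M=\tilde O(\zeta)$. Every conic $\mathbf w$, with $\tilde m_\pm:=\langle \mathbf w,\boldsymbol\nu_\pm\rangle$, satisfies*
$$A_-=\langle\bar{\mathbf z}_-,\mathbf w\rangle/M+\tilde O(\zeta)\|\mathbf w\|,\tag{10}$$
$$\tilde m_\pm=\frac{s}{1-\rho}(A_\pm-\rho A_\mp)+\tilde O(\zeta)(A_++A_-).\tag{11}$$
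*If $A_++A_-=\tilde O(1)$, then*
$$A_+=\rho A_-+(1-\rho)\tilde m_+/s+\tilde O(\zeta),\qquad \tilde m_-+\rho\tilde m_+=(1+\rho)sA_-+\tilde O(\zeta).\tag{12}$$

*Proof.* Expand the inner products using (2). The terms involving means are $\tilde O(M)$ by (6), and the error in (7) is $\tilde O(M)$. This gives the first two parts of (9). The third follows from (6) and $\|\boldsymbol\mu_c\|^2\ge M/(2B)$.

Averaging (9) within each group gives $\|\bar{\mathbf z}_-\|^2/M^2=1+\tilde O(1/M)$ and $\|\bar{\mathbf z}_+\|^2/M^2=1/\tau+\tilde O(1/M)$.

For conic $\mathbf w$, we have $\|\mathbf w\|\ge\langle \mathbf e_c,\mathbf w\rangle\ge\|\alpha\|_1\|\boldsymbol\mu_c\|/2$, so $\|\alpha\|_1=\tilde O(\zeta)\|\mathbf w\|$. Summing the first part of (9) with weights $\alpha_i$ gives (10).

Equation (11) follows from $R_+/M=s/(1-\rho)$, from (6), and from $\sqrt{R_+L}/M=\tilde O(\zeta)$. Rearranging it gives (12). ∎

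**Lemma 4 (The scalar equation).** *The function $F_\gamma(x)=p(x)-\Lambda\psi(x-\gamma)$ has derivative at least $B^{-2}$. Its root $t_\gamma$ increases with $\gamma$ and satisfies $t_\gamma\le t_0+\gamma$ for $\gamma\ge0$. Also, $t_0\le B$.*

*Proof.* We have $F_\gamma'\ge(1-\rho)/s\ge B^{-2}$. The function $F_\gamma$ decreases in $\gamma$, and $F_\gamma(t_0+\gamma)=p(t_0+\gamma)-p(t_0)\ge0$ for $\gamma\ge0$. If $t_0>s$, then $1<\Lambda\psi(t_0)\le ne^{-t_0^2/2}$, so $t_0\le\sqrt{2B}\le B$. ∎

### B. Key lemmas

**Lemma 5 (Gaussian hinge sums).** *Let $G_1,\dots,G_N$ be independent standard Gaussians, with $N\le n$ and $u\ge\log n\ge1$. With probability at least $1-e^{-u}$, for all $x\in\mathbb R$,*
$$\Big|\sum_i(G_i-x)_+-N\psi(x)\Big|\le\zeta N\psi(x)+Cu/\zeta.$$

*Proof.* First fix $x$. We claim that the deviation is at most $C(\sqrt{N\psi(x)u}+u)$ with probability at least $1-2e^{-10u}$.

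For $x\le0$, this is Gaussian concentration, because the sum is $\sqrt N$-Lipschitz and $\psi(x)\ge\psi(0)$.

For $x>0$, put $Y=(G-x)_+$. The ratio $\mathbb EY^k/\mathbb EY$ is the $(k-1)$th moment of the density proportional to $ye^{-xy-y^2/2}$ on $y>0$. It decreases in $x$, and at $x=0$ it is a Rayleigh moment, which is at most $k!$. Thus $\mathbb EY^k\le k!\,\psi(x)$ for $k\ge2$. Under this moment condition, Bernstein's inequality [14, Thm. 2.10] bounds the deviation by $2\sqrt{N\psi(x)v}+v$ with probability at least $1-2e^{-v}$. Taking $v=10u$ proves the claim, and the AM–GM inequality gives the stated form.

Now let $X=4\sqrt u$. Take a union bound over a grid of mesh at most $1/n$ on $[-X,X]$, together with the event $\max_i|G_i|\le X$. Both terms of the deviation are $n$-Lipschitz in $x$, so the bound extends to the whole interval. For $x\ge X$, the deviation is at most $N\psi(X)\le1$. For $x\le-X$, it differs from its value at $-X$ by at most $N\psi(X)$, because $\psi(x)=-x+\psi(-x)$. ∎

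**Proof of Lemma 1.** Steps 1 and 2 are deterministic on the good event.

*Step 1: a norm that tolerates a few large entries.* For $\mathbf f\in\mathbb R^n$, let $|\mathbf f|_{(r)}$ be the average of its $r$ largest absolute entries. This is a norm, and it is at most $\|\mathbf f\|_\infty$. If $|\mathbf f|_{(r)}\le e$, then fewer than $r$ entries exceed $e$ in absolute value, so
$$\sum_i(|f_i|-e)_+\le re.\tag{13}$$
By (8), every $r$-sparse $\mathbf f$ satisfies
$$\tfrac12\sqrt d\,\|\mathbf f\|\le\|H^T\mathbf f\|\le2\sqrt d\,\|\mathbf f\|,\qquad |E\mathbf f|_{(r)}\le C\sqrt{dL}\,\|\mathbf f\|.\tag{14}$$
For the last bound, take $J$ to be the support of $\mathbf f$ together with the $r$ largest entries of $E\mathbf f$, and apply Cauchy–Schwarz.

*Step 2: rounding.* Put $\eta=K/(Mr)$, so that $\|\alpha\|_1\le r\eta$. Round each $\alpha_i$ down to a multiple of $\eta$, obtaining $\alpha^\circ$. This vector is $r$-sparse and lies in a deterministic set of size at most $(n+1)^r$.

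The remainder $\alpha-\alpha^\circ$ lies in $[0,\eta]^n$ and has sum at most $r\eta$. It is therefore a convex combination of vectors $\eta\mathbf 1_J$ with $|J|\le r$. Since $\eta\sqrt{rd}=K\sqrt{n_-/r}\le K\zeta$, convexity and (14) give
$$\|H^T(\alpha-\alpha^\circ)\|=\tilde O(\zeta),\qquad |E(\alpha-\alpha^\circ)|_{(r)}=\tilde O(\zeta).$$

Write $\mathbf w=H^T\alpha+\mathbf u$ with $\mathbf u=\sum_i\alpha_i\boldsymbol\nu_{b_i}$. Then $\|\mathbf u\|\le K\sqrt{R_+}/M=\tilde O(\zeta)$, and $\|H\mathbf u\|_\infty=\tilde O(\zeta)$ by (6). Hence $\sigma:=\|H^T\alpha^\circ\|=1+\tilde O(\zeta)$.

Set $\beta=\alpha^\circ/\sigma$. By (14), $\|\beta\|\le2/\sqrt d$ and $|E\beta|_{(r)}\le C\sqrt L$. Since
$$\xi-E\beta=H\mathbf u+E(\alpha-\alpha^\circ)+(\sigma-1)E\beta,$$
we have $|\xi-E\beta|_{(r)}\le e$ for a deterministic $e=\tilde O(\zeta)$. Define $S_\beta(x)=\sum_{i\in\mathcal T_+}(-(E\beta)_i-x)_+$. By (13),
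$$S_\beta(x+e)-re\ \le\ \sum_{i\in\mathcal T_+}(-\xi_i-x)_+\ \le\ S_\beta(x-e)+re.\tag{15}$$

*Step 3: a union bound.* Fix a nonzero $\alpha^\circ$ with support $J$. The unit vector $H^T\beta$ depends only on $(\mathbf q_j)_{j\in J}$. Conditionally on these vectors, the entries $(E\beta)_i=\langle \mathbf q_i,H^T\beta\rangle$ for $i\notin J$ are independent standard Gaussians. Apply Lemma 5 to the indices in $\mathcal T_+\setminus J$, with $u=CrL$. Its conclusion holds for all $\alpha^\circ$ at once with probability at least $1-\delta/4$.

For $i\in J$, the summand of $S_\beta(x)$ differs from $\psi(x)$ by at most $|(E\beta)_i|+1$, because $0\le\psi(x)-(-x)_+\le1$. On the good event, these differences sum to at most $Cr\sqrt L$. Thus, for all $\beta$ and $x$,
$$|S_\beta(x)-n_+\psi(x)|\le\zeta n_+\psi(x)+CrL/\zeta.$$
Insert this in (15) and multiply by $M/d$. Since $Mn_+/d=\Lambda$ and $Mr/d\le2\zeta^2$, the lemma follows. ∎

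In the next two proofs we work on the events of Lemmas 1 and 2. The bounds that determine $K$ are obtained before Lemma 1 is used. In each application the middle term of Lemma 1 is at most $A_+=\tilde O(1)$, so the factors $1\pm\zeta$ contribute only $\tilde O(\zeta)$.

### C. Proof of Theorem 1

Normalize $\|\mathbf w\|=1$. By Lemma 4, $s\ge s_*\ge-B$, so we may assume $m_-\ge-B$.

By (10), $A_-\le1+\tilde O(\zeta)$. In the expression (11) for $m_-$, the coefficient of $A_+$ is at most $-B^{-2}+\tilde O(\zeta)$, since $\rho,s\ge1/B$. Hence $A_+=\tilde O(1)$, and (12) gives
$$A_+\le p(m_+)+\tilde O(\zeta),\qquad m_-+\rho m_+\le(1+\rho)s+\tilde O(\zeta).\tag{16}$$
The second inequality implies $\min\{m_+,m_-\}\le s+\tilde O(\zeta)$, which is the first claim.

Now suppose that $\mathbf w$ fits the majority. For $i\in\mathcal T_+$, we have $m_++\xi_i+d\alpha_i\ge0$ and $\alpha_i\ge0$, so $d\alpha_i\ge(-\xi_i-m_+)_+$. Summing, and applying Lemma 1 and (16),
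$$\Lambda\psi(m_++\varepsilon')\le A_++\tilde O(\zeta)\le p(m_+)+\tilde O(\zeta).$$
Thus $F_0(m_++\varepsilon')\ge-\tilde O(\zeta)$, and Lemma 4 gives $m_+\ge t_0-\tilde O(\zeta)$. By (16), $m_-\le s-\rho(t_0-s)+\tilde O(\zeta)$. Together with the first claim, this gives $\min\{m_+,m_-\}\le s_*+\varepsilon$. ∎

### D. Proof of Theorem 2

Write $t=t_\gamma$. By (3) and $t\le2B$, we have $0<p(t)\le5B^2$.

*Step 1: a feasible point.* Since $\psi(x)\ge-x$, equation (3) gives $\gamma\le2B+p(t)/\Lambda$. By (9), the vector
$$\mathbf w^\circ=\frac{\bar{\mathbf z}_-}{M}+p(t)\frac{\bar{\mathbf z}_+}{M}+\frac{B^{C}}{\|\boldsymbol\mu_c\|}\mathbf e_c$$
is feasible for (1) when $C$ is large enough. By Lemma 3, $\|\mathbf w^\circ\|\le1+\tilde O(\zeta)$.

*Step 2: a capped dual.* Lemma 1 needs a bound on $A_+$. We impose one and then show that it is inactive. Let $\alpha$ maximize
$$\gamma\sum_{i\in\mathcal T_+}\alpha_i+M\sum_{i\in\mathcal T_-}\alpha_i-\tfrac12\Big\|\sum_i\alpha_i\mathbf z_i\Big\|^2\qquad\text{over }\alpha\ge0,\quad A_+\le p(t)+1.$$
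The maximum is attained because $\|\sum_i\alpha_i\mathbf z_i\|\ge\|\alpha\|_1\|\boldsymbol\mu_c\|/2$.

Put $\mathbf w=\sum_i\alpha_i\mathbf z_i$. The KKT conditions are those of (1), with $\gamma$ replaced by some $\gamma'\le\gamma$. Moreover, $\gamma'=\gamma$ if the cap is inactive. Hence $\mathbf w=\mathbf w_{\gamma'}$ and $\|\mathbf w\|\le\|\mathbf w^\circ\|$.

Averaging the minority constraints gives $\langle\bar{\mathbf z}_-,\mathbf w\rangle\ge M$. Lemma 3 now yields $\|\mathbf w\|=1+\tilde O(\zeta)$ and $A_-=1+\tilde O(\zeta)$. By (12),
$$A_+=p(\tilde m_+)+\tilde O(\zeta),\qquad \tilde m_-=s-\rho(\tilde m_+-s)+\tilde O(\zeta).\tag{17}$$

*Step 3: the fixed point.* Complementary slackness gives $d\alpha_i=(\gamma'-\tilde m_+-\xi_i)_+$ for $i\in\mathcal T_+$. By Lemma 1,
$$\Lambda\psi(\tilde m_+-\gamma'+\varepsilon')-\tilde O(\zeta)\ \le\ A_+\ \le\ \Lambda\psi(\tilde m_+-\gamma'-\varepsilon')+\tilde O(\zeta).$$
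The upper bound, (17) and $\gamma'\le\gamma$ give $F_\gamma(\tilde m_+-\varepsilon')\le\tilde O(\zeta)$. So $\tilde m_+\le t+\tilde O(\zeta)$, and therefore $A_+\le p(t)+\tilde O(\zeta)<p(t)+1$. The cap is inactive, so $\gamma'=\gamma$ and $\mathbf w=\mathbf w_\gamma$.

The lower bound now gives $F_\gamma(\tilde m_++\varepsilon')\ge-\tilde O(\zeta)$. Hence $\tilde m_+=t+\tilde O(\zeta)$, and (17) determines $\tilde m_-$. By (11), $\tilde m_\pm=\tilde O(1)$, so dividing by $\|\mathbf w\|$ changes them by $\tilde O(\zeta)$. This proves both estimates.

Finally, take $\gamma=\max\{\gamma_*,\zeta\}$. Lemma 4 and $t_{\gamma_*}=s$ give
$$\max\{s,t_0\}\le t_\gamma\le\max\{s,t_0\}+\zeta\le2B.$$
Thus $m_+\ge s-\varepsilon$ and $m_-\ge s_*-2\varepsilon$. ∎

### E. Proof of Theorem 3

Let $P$ be the plane spanned by $\boldsymbol\nu_\pm$. Split $\mathbf q_i=\mathbf g_i+\mathbf h_i$ with $\mathbf g_i\in P$ and $\mathbf h_i\perp P$. Identify $P$ with $\mathbb R^2$, and let $\mathbf G$ be the $n\times2$ matrix with rows $\mathbf g_i^T$. The Gram matrix $\Gamma$ of the $\mathbf h_i$ is Wishart $W_n(d-2,I)$ and is independent of $\mathbf G$.

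Let $U$ be the four-dimensional span of the group indicators $\mathbf 1_\pm$ and the columns of $\mathbf G$. If $V$ is an orthonormal basis matrix of $U$, then conditionally on $\mathbf G$ we have $(V^T\Gamma^{-1}V)^{-1}\sim W_4(D,I)$, where $D=d-n+2$ [15, Thm. 3.2.11]. So, with probability at least $1-\delta$,
$$|D\,\mathbf f^T\Gamma^{-1}\mathbf f'-\mathbf f^T\mathbf f'|\le C\sqrt{L/d}\,\|\mathbf f\|\|\mathbf f'\|\qquad(\mathbf f,\mathbf f'\in U),\tag{18}$$
and also $\|\mathbf G\|\le C\sqrt{nL}$ and $\|\mathbf G^T\mathbf 1_b\|\le C\sqrt{n_bL}$. Note that $D/d=1+O(\zeta^2)$.

The target vector is $\mathbf c=c_+\mathbf 1_++c_-\mathbf 1_-$, with $c_+=s+1/\Lambda$ and $c_-=M$. It satisfies $\|\mathbf c\|^2\le2d$. Write $\mathbf w=\mathbf w_{\rm LS}=\sum_i\alpha_i\mathbf z_i$, and define $A_\pm$ and $\tilde m_\pm$ as before. Let $\mathbf u$ be the projection of $\mathbf w$ on $P$. The interpolation equations read
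$$\Gamma\alpha=\mathbf v:=\sum_b(c_b-\tilde m_b)\mathbf 1_b-\mathbf G\mathbf u\ \in U.$$
Comparing with the minimum-norm interpolator in $P^\perp$,
$$\|\mathbf u\|^2+\mathbf v^T\Gamma^{-1}\mathbf v=\|\mathbf w\|^2\le \mathbf c^T\Gamma^{-1}\mathbf c\le C.$$
Thus $\|\mathbf u\|\le C$ and $\|\mathbf v\|\le C\sqrt d$. By (18), $D\,\mathbf f^T\alpha=\mathbf f^T\mathbf v+\tilde O(\|\mathbf f\|)$ for all $\mathbf f\in U$.

Take $\mathbf f=\mathbf 1_\pm$ and multiply by $M/d$. Since $M\sqrt n/d\le\zeta$,
$$\tfrac DdA_+=1+\Lambda(s-\tilde m_+)+\tilde O(\zeta),\qquad \tfrac DdA_-=1-\tilde m_-/M+\tilde O(\zeta).\tag{19}$$
Next take $\mathbf f$ to be a column of $\mathbf G$. Using $\sqrt{n_b}\,|c_b-\tilde m_b|\le\|\mathbf v+\mathbf G\mathbf u\|\le C\sqrt d$, we get
$$\|\mathbf G^T\alpha\|=\tilde O(d^{-1/2})+\tilde O(\zeta^2)\|\mathbf u\|.$$

Put $N=1+|\tilde m_+|+|\tilde m_-|$. Since $\tilde m_+^2+\tilde m_-^2\ge(1-\rho)R_+\|\mathbf u\|^2$ and $d\ge M^2$, it follows that $\sqrt{R_+}\,\|\mathbf G^T\alpha\|=\tilde O(\zeta)N$. Now $\mathbf u=\sum_i\alpha_i\boldsymbol\nu_{b_i}+\mathbf G^T\alpha$, so (11) and (12) hold with errors $\tilde O(\zeta)N$. By the second part of (19), so does (17).

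Comparing the expressions for $A_+$ in (17) and (19),
$$\Big(\frac{1-\rho}s+\Lambda\Big)(\tilde m_+-s)=\tilde O(\zeta)N.$$
Hence $\tilde m_\pm=s+\tilde O(\zeta)N$. This forces $N=\tilde O(1)$, so $\tilde m_\pm=s+\tilde O(\zeta)$ and $A_\pm=1+\tilde O(\zeta)$. Finally,
$$\|\mathbf w\|^2=\mathbf c^T\alpha=A_-+(s/M+1/\tau)A_+=1+\tilde O(\zeta).\qquad∎$$

### F. Proof of Theorem 4

The hypotheses give $d/n_+\ge C_0R_+\ge C_0^2L$, $M^2\ge C_0R_+\tau$ and $\gamma\le4/\Lambda$. By (6), (7) and $R_-\ge0$, for all $j$,
$$\langle\bar{\mathbf z}_+,\mathbf z_j\rangle\ge\frac d{n_+}\Big(\mathbb 1\{j\in\mathcal T_+\}-\frac12\Big),\qquad \langle\bar{\mathbf z}_-,\mathbf z_j\rangle\le M^2\Big(\mathbb 1\{j\in\mathcal T_-\}+\frac1{20}\Big).\tag{20}$$

We now select majority examples that align with the minority noise. Let $\mathbf v=\bar{\mathbf q}_-/\|\bar{\mathbf q}_-\|$. By (7), $\langle \mathbf v,\mathbf q_j\rangle\ge M/2$ for $j\in\mathcal T_-$. For $i\in\mathcal T_+$, write $\mathbf q_i=g_i\mathbf v+\mathbf h_i$ with $\mathbf h_i\perp \mathbf v$. Put
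$$\theta=\tfrac12\sqrt{\log\tau},\qquad S=\{i\in\mathcal T_+:g_i\ge\theta\}.$$
The $g_i$ are independent standard Gaussians, and $Q(\theta)\ge\tau^{-1/4}$ for large $\tau$. So, with probability at least $1-\delta/4$, we have $|S|\ge n_-L$ and $\max_i|g_i|\le C\sqrt L$.

Given the minority data and all the $g_i$, the $\mathbf h_i$ are independent standard Gaussians in $\mathbf v^\perp$. Let $\bar{\mathbf h}_S$ be their average over $S$. In $\langle\bar{\mathbf h}_S,\mathbf q_j\rangle$, drop the nonnegative term with $i=j$, if there is one, and condition on $\mathbf q_j$. With probability at least $1-\delta/4$, for all $j$,
$$\langle\bar{\mathbf h}_S,\mathbf q_j\rangle\ge-C\sqrt{dL/|S|}\ge-CM.$$
Also $L\le M$, $\sqrt{R_+L}\le M$ and $\langle\boldsymbol\nu_+,\boldsymbol\nu_\pm\rangle\ge0$. The average $\bar{\mathbf z}_S$ therefore satisfies
$$\langle\bar{\mathbf z}_S,\mathbf z_j\rangle\ge\tfrac12\theta M\,\mathbb 1\{j\in\mathcal T_-\}-CM\qquad\text{for all }j.\tag{21}$$

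Suppose that all constraints are active at $\mathbf w_\gamma=\sum_j\alpha_j\mathbf z_j$, where $\alpha\ge0$. Summing (20) with weights $\alpha_j$ gives
$$\frac4\Lambda\ge\gamma\ge\frac{A_+-A_-}{2\Lambda},\qquad 1\le A_-+\frac{A_++A_-}{20}.$$
The first inequality gives $A_+\le A_-+8$. The second then gives $A_-\ge1/2$, so $A_+\le17A_-$. Summing (21) in the same way, and using that $\theta$ is large when $C_0$ is,
$$\frac4\Lambda\ge\gamma=\langle\bar{\mathbf z}_S,\mathbf w_\gamma\rangle\ge A_-\Big(\frac\theta2-18C\Big)\ge\frac\theta8.$$
This says $d\ge2^{-12}(n_+^2/n_-)\log\tau$, contrary to the hypothesis. ∎
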